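# Probabilistic Smoothing with Green Kernels: Which Kernels Remove Spurious Maxima, and at What Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Amplified smoothing maximizes a function $f$ by ascending the surrogate $\mathbb E\,g(\theta,f(\mu+Z))$. Its known localization guarantees need a unique maximizer and do not say which kernel to use. We determine the kernels that work for every continuous objective. A positive kernel has no spurious basin that survives $\theta\to\infty$ if and only if, away from the origin, it is a subsolution of a constant-coefficient elliptic operator. In dimension $d\ge2$ this excludes every positive kernel with finite Fisher information, including the Gaussian, logistic and Student kernels. It admits Gaussians whose variance is uniformly or exponentially distributed.

For periodic $1$-Lipschitz objectives and the transform $e^{\theta y}$ with $\theta\ge4d$, we show that the worst-case suboptimality of a local maximum, minimized over all kernels, is $\theta^{-1}\big(d\log\frac{e\theta}{2d}+O(\log 2d)\big)$. One fixed multivariate Laplace kernel attains this rate. Product kernels need $\theta=\Omega(\varepsilon^{-2})$ for accuracy $\varepsilon$, and then sample a distant region with probability only $e^{-\Omega(1/\varepsilon)}$. Finally, perturbed ascent with a fixed kernel reaches an $\varepsilon$-global maximizer in $\tilde O(d^2/\varepsilon^2)$ iterations. Its number of evaluations is exponential in $d$, as it must be.

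## 1 Introduction

A common way to maximize a multimodal black-box function is to average it against a kernel and ascend the average. Gaussian homotopy does this with a decreasing bandwidth. Xu (2025a) showed that the bandwidth can stay fixed if the objective is first amplified, for example to $e^{\theta f}$. Jang et al. (2026) extended this guarantee to general transforms and to product kernels with finite Fisher information, in a framework called ProMoT. Their aim was to choose the kernel and the transform so that gradient ascent on the surrogate solves the original problem.

These guarantees rest on one mechanism. As $\theta$ grows, the amplified objective concentrates at a single point, and the surrogate approaches a translate of the kernel. The argument treats all unimodal kernels alike. It needs a unique maximizer, and the required $\theta$ grows without bound as a second peak approaches the height of the first. Later work describes a trade-off between exploration and accuracy at a fixed Gaussian bandwidth, and returns to a schedule (Xu, 2025b; Yi et al., 2026).

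This paper asks which fixed kernels work for all objectives, and how much amplification the best one needs. The answer depends on a differential inequality that heavy tails alone do not supply. A simple kernel satisfies it: draw a fresh, exponentially distributed variance for each Gaussian sample.

**Table 1.** Guarantees for amplified smoothing.

| Method | Kernel | Unique maximizer needed | Amplification | Iteration bound certifies |
|---|---|---|---|---|
| Xu (2025a) | Gaussian, fixed | yes | depends on the gap between peaks | small surrogate gradient |
| Xu (2025b) | Gaussian, shrinking | yes | depends on the gap between peaks | small surrogate gradient |
| Jang et al. (2026) | product, fixed | yes | depends on the gap between peaks | small surrogate gradient |
| This paper | multivariate Laplace, fixed | no | order $\frac d\varepsilon\log\frac1\varepsilon$ for Lipschitz $f$, optimal | $f(\mu)\ge\max f-\varepsilon$ |

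The contributions are the following.

- **Classification.** We characterize the positive kernels that have no persistent spurious basins (Theorem 4.1). For $d\ge2$, none has finite Fisher information (Corollary 4.2). For an explicit subfamily, every local maximum is nearly globally optimal (Theorem 4.3).
- **Optimal amplification.** We find the best accuracy that any kernel can guarantee at amplification $\theta$, up to an additive $O(\log(2d)/\theta)$ (Theorem 4.4).
- **Product kernels.** We prove an exponential trade-off between exploration and accuracy for all symmetric product kernels, however they are tuned (Theorem 4.5). The Laplace kernel has no such trade-off.
- **Iteration complexity.** We bound the time that a single-loop method takes to reach an approximate global maximizer (Theorem 4.6).

## 2 Related Work

**Homotopy and amplified smoothing.** Mobahi and Fisher (2015), Hazan et al. (2016) and Iwakiri et al. (2022) analyze Gaussian continuation. Besides the works in Table 1, Lu (2025) combines a power transform with convex kernels, and uniqueness of the maximizer is again central. Yi et al. (2026) analyze softmax updates under local strong convexity and concentration around one optimum. Multiple optima have been treated for consensus-based dynamics (Fornasier and Sun, 2024; Huang et al., 2025). Those results concern interacting particles and their mean-field limits, and do not describe the landscape of a fixed surrogate.

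**Maximum principles and spurious optima.** Sums of Gaussians can have modes away from their centers (Edelsbrunner et al., 2013). Harmonic potentials have no strict local maximum away from their sources, by Earnshaw's theorem. Bachmann et al. (1987) used this fact for associative memories. Panigrahy et al. (2018) used potentials satisfying $\Delta p=\lambda p$, regularized near the origin, to analyze the training of two-layer networks.

**Relation to the present work.** The sufficiency half of our classification applies this classical idea to smoothing, and Panigrahy et al. are the closest precedent. The necessity half extracts an elliptic operator from a condition on maxima, in the spirit of Courrège (1965). To our knowledge the classification, the lower bound over all kernels, the product-kernel obstruction and the iteration bound are new.

## 3 Probabilistic Smoothing with Green Kernels

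An *objective* is a continuous function $f:\mathcal S\to(0,\infty)$ on a compact convex set $\mathcal S\subset\mathbb R^d$ with nonempty interior. Write $f^*=\max f$. A *kernel* is the law of a random vector $Z\in\mathbb R^d$, with the bandwidth absorbed into $Z$. For bounded measurable $h$ and a transform $g$, put
$$G[h](\mu)=\mathbb E\,h(\mu+Z),\qquad h_\theta=g(\theta,f)\mathbf 1_{\mathcal S},\qquad G_\theta=G[h_\theta].$$
Local maximizers need not be strict. Throughout, $W$ is a standard Gaussian vector, $\xi$ is a standard exponential variable, and auxiliary random variables are independent. We write $P_th(\mu)=\mathbb E\,h(\mu+\sqrt t\,W)$.

**Traps.** A nonempty compact set $K$ disjoint from $\arg\max f$ is a *trap* if
$$\limsup_{\theta\to\infty}\frac{\max_KG_\theta}{\max_{\partial K}G_\theta}>1.$$
For arbitrarily large $\theta$, a trap holds a spurious local maximum behind a barrier of fixed relative height.

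**Green kernels.** For a symmetric matrix $A$ and a vector $b$, let
$$\mathcal Lu=\operatorname{tr}(A\nabla^2u)+b\cdot\nabla u,\qquad \mathcal L^*u=\operatorname{tr}(A\nabla^2u)-b\cdot\nabla u.$$
A density $p$ is a *Green kernel* if, for some $A\succ0$ and some $b$,
$$\mathcal Lp\ge0\quad\text{on }\mathbb R^d\setminus\{0\}\text{ in the sense of distributions.}$$
The name refers to the Green function of a killed Brownian motion, which has this property.

**Averaged Gaussian kernels.** Let $\tau>0$ be a random variable with finite mean, and let $T$ have density $\mathbb P(\tau>t)/\mathbb E\tau$ on $(0,\infty)$. Set
$$Z=\sqrt T\,W.\tag{1}$$
If $\tau=\sigma^2$ is constant, then $G[h]=\sigma^{-2}\int_0^{\sigma^2}P_th\,dt$ is the average of a whole Gaussian homotopy. If $\tau=\sigma^2\xi$, then $T$ has the same law as $\tau$, and $Z$ has the multivariate Laplace law (Kotz et al., 2001). We denote it by $\mathrm{Lap}(\sigma^2)$. It is rotation invariant, and differs from a product of one-dimensional Laplace laws when $d\ge2$.

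**Optimization of the smoothed objective.** Fix a step size $\eta$, a scale $\sigma$, a batch size $B$ and a radius $R$. Starting from any $y_0$, repeat the following with fresh randomness:
$$\begin{aligned}
\mu_t&=y_t+\sqrt{\eta\xi}\,W,\\
T_k&=\eta+\sigma^2\xi_k,\qquad X_k=\mu_t+\sqrt{T_k}\,W_k\qquad(k=1,\dots,B),\\
u_t&=\Pi_R\!\left(\frac{\sum_kh(X_k)(X_k-\mu_t)/T_k}{\sum_kh(X_k)}\right),\qquad y_{t+1}=\mu_t+\eta u_t.
\end{aligned}\tag{2}$$
Here $\Pi_R$ projects onto the centered Euclidean ball of radius $R$, and $0/0=0$. The ratio is the usual self-normalized score estimator. The first line is a perturbation for leaving saddle points, as in Ge et al. (2015). No parameter changes with $t$.

### 3.1 A Motivating Example: A Trap at Every Bandwidth

Let $\mathcal S=[-2,2]^d$ and $f(x)=5-\min_{i,\pm}\|x\mp e_i\|_\infty$. Take a product kernel $p(z)=\prod_i\sigma^{-1}p_1(z_i/\sigma)$ with $p_1$ smooth and even, and let $g(\theta,y)=e^{\theta y}$. After normalization, $G_\theta$ converges locally uniformly to $\sum_{i,\pm}p(\pm e_i-\mu)$.

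By symmetry, the origin is a critical point of this sum. The Hessian there is a multiple of the identity, with the sign of
$$r(1/\sigma)+(d-1)\,r(0),\qquad r=p_1''/p_1.$$
For the Cauchy density, $r(z)=(6z^2-2)/(1+z^2)^2\le9/8$ and $r(0)=-2$. For the logistic density, $r=1-6p_1<1$ and $r(0)=-1/2$. Hence a small ball around the origin is a trap **for every $\sigma$**, for the Cauchy kernel when $d\ge2$ and for the logistic kernel when $d\ge3$. Geometrically, each peak produces ridges along the coordinate axes, and the ridges cross at the origin.

## 4 Landscape and Complexity Analysis

The following two assumptions apply in Section 4.1.

**Assumption 4.1 (Positive kernel).** $Z$ has a density $p$ that is bounded away from zero on every bounded set.

**Assumption 4.2 (Amplifying transform).** Each $g(\theta,\cdot)$ is positive, continuous and nondecreasing on $(0,\infty)$. For $a>a'>0$, $g(\theta,a)/g(\theta,a')\to\infty$ as $\theta\to\infty$.

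The kernel need not be symmetric, unimodal or smooth. Power and exponential transforms satisfy Assumption 4.2. Jang et al. assume only that the ratio increases, but their localization proof also needs it to diverge. For the softplus transform it tends to $a/a'$.

### 4.1 Classification of Kernels

**Theorem 4.1.**

(a) *If $p$ is a Green kernel, then no objective has a trap.*

(b) *If $p$ is not a Green kernel, then there are a cube $\mathcal S$, a smooth $f:\mathcal S\to[1,2]$ with $f^*=2$, and a closed ball $K\subset\mathcal S$ on which $f=1$, such that $K$ is a trap for every amplifying transform.*

Appendix B.1 gives the proof. Whether traps occur is therefore decided by the kernel alone.

*Remark.* In (b), fix any large $\theta$ and subtract $s|x-x^*|^2$ from $f$, where $x^*$ is one of its maximizers. For small $s>0$ the maximizer becomes unique and $G_\theta$ keeps a local maximum in $K$. So a kernel that is not Green has no uniform amplification threshold, even over Lipschitz objectives with a unique maximizer and a common Lipschitz constant.

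**Corollary 4.2.** *Let $d\ge2$. If $p$ has finite Fisher information, meaning $\sqrt p\in H^1(\mathbb R^d)$, then $p$ is not a Green kernel.*

The proof is in Appendix B.2. The corollary covers every kernel listed by Jang et al., at every bandwidth. For the kernels (1) we can go beyond Theorem 4.1(a) and control all local maxima, including shallow ones.

**Theorem 4.3.** *Every kernel of the form (1) is a Green kernel. For bounded measurable $h$,*
$$\tfrac12\,\mathbb E\tau\cdot\Delta G[h]=\mathbb E\,P_\tau h-h\tag{3}$$
*in the sense of distributions. If $h$ is also upper semicontinuous, then every local maximizer $\mu$ of $G[h]$ satisfies*
$$h(\mu)\ge\mathbb E\,h(\mu+\sqrt\tau\,W).\tag{4}$$
*In particular, let $c>0$ be a lower bound for the density of $\sqrt\tau\,W$ on $\mathcal S-\mathcal S$, and let $0<\varepsilon<f^*/2$. Every local maximizer $\mu$ of $G_\theta$ lies in $\mathcal S$, and it satisfies $f(\mu)>f^*-2\varepsilon$ as soon as*
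$$\frac{g(\theta,f^*-\varepsilon)}{g(\theta,f^*-2\varepsilon)}>\frac1{c\operatorname{vol}\{f\ge f^*-\varepsilon\}}.$$

Appendix B.3 contains the proof. Additional near-optimal peaks increase the volume in the denominator, so they lower this threshold.

### 4.2 Optimal Amplification

For sharp constants we remove boundary effects by working with periodic objectives. Let $\mathcal F$ be the class of $\mathbb Z^d$-periodic functions $f:\mathbb R^d\to\mathbb R$ that are $1$-Lipschitz in $\ell_\infty$. A $1$-Lipschitz function on $[0,\frac12]^d$ extends to a member of $\mathcal F$ by reflection, so the upper bounds below also apply on boxes.

Write $\|x\|$ for the $\ell_\infty$ distance from $x$ to the integer lattice, also for scalars, and put $\bar h=\int_{[0,1]^d}h$. For an arbitrary law of $Z$, define
$$\mathrm{Gap}(Z,\theta)=\sup\big\{f^*-f(\mu):\ f\in\mathcal F,\ \mu\text{ a local maximizer of }G[e^{\theta f}]\big\},$$
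$$v_\theta=\int_{[0,1]^d}e^{-\theta\|x\|}\,dx.$$

**Theorem 4.4.** *Let $Z_\star\sim\mathrm{Lap}(\log 8d)$. For all $d\ge1$ and $\theta>0$,*
$$\frac1\theta\log\frac1{2d(d+3)\,v_\theta}\ \le\ \inf_Z\mathrm{Gap}(Z,\theta)\ \le\ \mathrm{Gap}(Z_\star,\theta)\ \le\ \frac1\theta\log\frac2{v_\theta},$$
*where the infimum is over all probability laws on $\mathbb R^d$. For $\theta\ge4d$, both ends equal*
$$\frac1\theta\Big(d\log\frac{e\theta}{2d}+O(\log2d)\Big).$$
*If $d\ge2$ and $\theta<30d$, then every kernel has $\mathrm{Gap}(Z,\theta)\ge1/(60d)$.*

The proof is given in Appendix B.4. For fixed $d\ge2$, the least amplification at which some kernel guarantees accuracy $\varepsilon$ is thus $(1+o(1))\frac d\varepsilon\log\frac1\varepsilon$ as $\varepsilon\to0$. The competing kernels may depend on $\theta$, whereas $Z_\star$ depends only on $d$.

**Theorem 4.5.** *Let $d\ge2$, $\theta>0$ and $0<\varepsilon\le1/(120d)$. Suppose that $Z$ has independent symmetric coordinates, with arbitrary laws, and that $\mathrm{Gap}(Z,\theta)\le\varepsilon$. Then*
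$$\theta\ge\frac1{192\,\varepsilon^2}\qquad\text{and}\qquad\mathbb P\big(\|Z-(\tfrac12,\dots,\tfrac12)\|\le\tfrac14\big)\le e^{-1/(128\varepsilon)}.$$

Appendix B.5 gives the proof. An accurate product kernel needs $e^{\Omega(1/\varepsilon)}$ samples to see a fixed cube on the far side of the domain. By Lemma A.4, $Z_\star$ gives the same cube probability at least $2^{-d-1}$, at every accuracy.

### 4.3 Iteration Complexity

**Theorem 4.6.** *Let $h:\mathbb R^d\to[0,1]$ be measurable and periodic with $\bar h\ge v>0$, and let $0<\delta\le1$. Set*
$$\ell=\log\frac{16d}v,\quad\sigma^2=\log8d,\quad\eta=\frac{\delta^2}{2\ell},\quad N=\frac{4\sigma^2(d+\ell)}\eta,\quad R=\frac{\sqrt N}\sigma,\quad B=\Big\lceil\frac{80N}v\Big\rceil.$$
*Run (2) from any point. Let $t^*$ be the first $t\ge0$ for which some $x$ satisfies $\|x-\mu_t\|_\infty\le\delta$ and $h(x)\ge v/8$. Then $\mathbb E\,t^*\le N$.*

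The proof is in Appendix B.6. Because the perturbation in (2) is itself Laplace, its effect and the gain from the gradient step add up to a multiple of $\Delta G/G$. Identity (3) makes this quantity positive until the target is reached.

**Corollary 4.7.** *Let $f\in\mathcal F$ and $0<\varepsilon<1/2$.*

(a) *Take $h=e^{\theta f}$ with $\theta=\frac4\varepsilon\log\big(8(2/\varepsilon)^d\big)$. With parameters that depend only on $d$ and $\varepsilon$, the iterates of (2) reach $f(\mu_t)\ge f^*-\varepsilon$ after*
$$O\big(d^2\varepsilon^{-2}\log(2d)\log^2(1/\varepsilon)\big)$$
*iterations in expectation. The batch size is at most $\mathrm{poly}(d/\varepsilon)\,\big(C\varepsilon^{-1}\log(1/\varepsilon)\big)^d$ for an absolute constant $C$.*

(b) *If $f^*$ is known, then (2) with a threshold transform reaches the same accuracy with $\mathrm{poly}(d/\varepsilon)\,(2\varepsilon)^{-d}$ evaluations in expectation. Any algorithm that succeeds on $\mathcal F$ with probability $1/2$ needs at least $\frac12(2\varepsilon)^{-d}-1$ evaluations.*

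Appendix B.7 contains the proof. The lower bound in (b) is classical (Nemirovski and Yudin, 1983), and uniform random search matches it up to a constant. Part (b) says that ascent on one fixed surrogate loses only a polynomial factor against this limit. Both parts bound a hitting time, so the method should return its best iterate.

## 5 Conclusion

Among positive kernels, amplified smoothing is free of traps exactly for Green kernels. A Gaussian with exponentially distributed variance is such a kernel. It needs the least amplification of any kernel, up to lower-order terms, and it supports a polynomial bound on the number of ascent steps to global optimality. These are worst-case results, and we report no experiments. They do not rank kernels on particular benchmarks or at small batch sizes.

## Impact Statement

This work is theoretical, and we see no specific societal risk arising from it.

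## Appendix A. Auxiliary Lemmas

Put $m=d(d+3)/2$, the dimension of the space of pairs (gradient, Hessian).

**Lemma A.1 (Alternative).** *Let $Z$ have any law. Let $\mathcal C$ be a family of smooth functions, each bounded together with its derivatives, that is closed under positive scaling. Then at least one of the following holds.*

1. *For some sum $\psi$ of at most $m$ members of $\mathcal C$, $\nabla G[\psi](0)=0$ and $\nabla^2G[\psi](0)\prec0$.*
2. *There is $(A,b)\ne0$ with $A\succeq0$ such that $\Lambda(\psi):=\mathbb E\,\mathcal L^*\psi(Z)\ge0$ for all $\psi\in\mathcal C$.*

*Proof.* Let $J\psi=(\nabla G[\psi](0),\nabla^2G[\psi](0))=(\mathbb E\nabla\psi(Z),\mathbb E\nabla^2\psi(Z))$ and $\mathcal N=\{(0,H):H\prec0\}$. Suppose the first statement fails. By Carathéodory's theorem for cones, the convex cone generated by $J\mathcal C$ is then disjoint from $\mathcal N$.

Both sets are convex and invariant under positive scaling. So some nonzero linear functional $(q,H)\mapsto\operatorname{tr}(AH)-b\cdot q$ is nonnegative on the cone and nonpositive on $\mathcal N$. The latter property gives $A\succeq0$. ∎

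**Lemma A.2.** *If $(A,b)\ne0$, $u\in L^1(\mathbb R^d)$ and $\mathcal Lu=0$, then $u=0$.*

*Proof.* The continuous function $\hat u$ vanishes wherever the symbol of $\mathcal L$ is nonzero. The symbol is a nonzero polynomial, so this set is dense. ∎

**Lemma A.3 (Ellipticity).** *Let $p$ be a density that is positive almost everywhere. If $(A,b)\ne0$, $A\succeq0$ and $\mathcal Lp\ge0$ on $\mathbb R^d\setminus\{0\}$, then $A\succ0$.*

*Proof.* The distribution $\nu=\mathcal Lp$ is a nonnegative Radon measure on $\mathbb R^d\setminus\{0\}$. Suppose that $Aw=0$ for a unit vector $w$, with sign chosen so that $b\cdot w\ge0$. Let $\phi(s)=e^{-1/(s-1)}$ for $s>1$ and $\phi(s)=0$ otherwise, and put $\psi(z)=\phi(w\cdot z)$.

Test $\nu$ against $\psi(z)\chi(z/n)$, where $\chi$ is a smooth, radially nonincreasing, compactly supported cutoff equal to $1$ near $0$. As $n\to\infty$, monotone and dominated convergence give
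$$0\le\int\psi\,d\nu=\int p\,\mathcal L^*\psi=-(b\cdot w)\int p(z)\,\phi'(w\cdot z)\,dz.$$
The last integral is positive. Hence $b\cdot w=0$ and $\psi\nu=0$.

Now $A\nabla\psi=0$ and $\mathcal L\psi=0$, so $\mathcal L(\psi p)=\psi\nu=0$ on all of $\mathbb R^d$. Lemma A.2 gives $\psi p=0$, a contradiction. ∎

**Lemma A.4 (Coverage).** *If $Z\sim\mathrm{Lap}(\log8d)$ and $h\ge0$ is bounded, measurable and periodic, then $G[h]\ge\bar h/2$ everywhere.*

*Proof.* Modulo $1$, the law $N(0,t)$ has density $1+2\sum_{n\ge1}e^{-2\pi^2n^2t}\cos(2\pi nx)$. For $t\ge t_1:=\log(8d)/(2\pi^2)$, this is at least $1-2/(7d)$. The product of $d$ such densities is at least $5/7$. Finally, $\mathbb P(T\ge t_1)=e^{-1/(2\pi^2)}>0.9$. ∎

## Appendix B. Proofs of Theoretical Results

### B.1 Proof of Theorem 4.1

For compact $K$, the translates $\{p(\cdot-\mu):\mu\in K\}$ form a compact subset of $L^1$, because translation is continuous in $L^1$. Each $G[h]$ is continuous for the same reason. We also obtain the following fact.

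(∗) If $h_n\to h$ weak-$*$ in $L^\infty$ with a uniform bound, then $G[h_n]\to G[h]$ uniformly on $K$.

**(a)** Let $K$ be compact and disjoint from $\arg\max f$. Choose a bounded open set $U\supset K$ whose closure also misses $\arg\max f$. Choose $0<a_1<a_2<f^*$ with $f\le a_1$ on $\mathcal S\cap\bar U$. Split
$$G_\theta=G^{\rm in}+G^{\rm out},\qquad G^{\rm in}=G[h_\theta\mathbf 1_U],\qquad G^{\rm out}=G[h_\theta\mathbf 1_{U^c}].$$
Then $0\le G^{\rm in}\le g(\theta,a_1)$. The set $\{f\ge a_2\}$ has positive volume and misses $U$. By Assumption 4.1, $G^{\rm out}\ge c\,g(\theta,a_2)$ on $K$, with $c>0$ independent of $\theta$.

Let $0\le\phi\in C_c^\infty(U)$. For $x\notin U$, the function $\psi_x(z)=\phi(x-z)$ vanishes near $0$, and $\mathcal L^*\psi_x(z)=(\mathcal L\phi)(x-z)$. Therefore
$$\int G^{\rm out}\,\mathcal L\phi=\int_{U^c}h_\theta(x)\int p(z)\,\mathcal L^*\psi_x(z)\,dz\,dx\ge0.$$
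Thus $\mathcal L^*G^{\rm out}\ge0$ on $U$.

The weak maximum principle states that a $C^2$ subsolution of a uniformly elliptic operator with bounded coefficients and no zeroth-order term, continuous on the closure of a bounded open set, attains its maximum on the boundary (Gilbarg and Trudinger, 2001, Theorem 3.1). Apply it on the interior of $K$ to mollifications of $G^{\rm out}$, and pass to the limit. This gives $\max_KG^{\rm out}=\max_{\partial K}G^{\rm out}$, so
$$\frac{\max_KG_\theta}{\max_{\partial K}G_\theta}\le1+\frac{g(\theta,a_1)}{c\,g(\theta,a_2)}\longrightarrow1.$$

**(b)** Apply Lemma A.1 to the nonnegative functions in $C_c^\infty(\mathbb R^d\setminus\{0\})$. The second alternative says that $\mathcal Lp\ge0$ off the origin. By Lemma A.3, $p$ would then be a Green kernel.

Hence there is such a function $\psi$ for which $G[\psi]$ has a strict local maximum at $0$. Scale it so that $\psi\le1$. Choose a closed ball $K$ around $0$, disjoint from the support of $\psi$, with $G[\psi](0)>\max_{\partial K}G[\psi]$.

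In each cell $Q$ of the grid of mesh $1/n$ with $\int_Q\psi>0$, place a concentric closed cube of volume $\int_Q\psi$. Let $D_n$ be the union of these cubes. Then $\mathbf 1_{D_n}\to\psi$ against continuous test functions, and hence weak-$*$. By (∗), some $D=D_n$ is disjoint from $K$ and satisfies
$$G[\mathbf 1_D](0)>\max_{\partial K}G[\mathbf 1_D]>0.$$

Let $\mathcal S$ be a cube containing $K\cup D$. Take smooth functions $u_K,u_D\ge0$ that vanish exactly on $K$ and on $D$, and set $f=1+u_K/(u_K+u_D)$. Then $f=1$ on $K$, and $f=2$ exactly on $D$. By Assumption 4.2, $h_\theta/g(\theta,2)\to\mathbf 1_D$ pointwise and boundedly. By (∗), $G_\theta/g(\theta,2)\to G[\mathbf 1_D]$ uniformly on $K$. So $K$ is a trap. ∎

### B.2 Proof of Corollary 4.2

Let $u=\sqrt p\in H^1$, so that $\nabla p=2u\nabla u\in L^1$. Put $\omega(z)=1/(|z|\log(1/|z|))$ for $|z|<1/e$. Then $\omega u\in L^2(\{|z|<1/e\})$:

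- For $d\ge3$, use Hardy's inequality $\int u^2|z|^{-2}\le\frac4{(d-2)^2}\int|\nabla u|^2$.
- For $d=2$, apply Leray's (1933) inequality $\int v^2(|z|\log|z|)^{-2}\le4\int|\nabla v|^2$, valid on $H_0^1$ of the unit disc, to a cutoff of $u$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $n\ge1$, set $\chi_n(z)=\chi(\log\log(1/|z|)-n)$ on $|z|<1/e$ and $\chi_n=1$ elsewhere. Then $\chi_n$ vanishes near $0$ and tends to $1$ off the origin. Its gradient is bounded by $C\omega$ and is supported in balls that shrink to $0$. By Cauchy–Schwarz, $\int|\nabla\chi_n||\nabla p|\to0$.

Suppose $p$ is a Green kernel. For $0\le\psi\in C_c^\infty(\mathbb R^d)$,
$$0\le\langle\mathcal Lp,\chi_n\psi\rangle=\int\big(-A\nabla p\cdot\nabla(\chi_n\psi)+\chi_n\psi\,b\cdot\nabla p\big)\longrightarrow\langle\mathcal Lp,\psi\rangle.$$
So $\mathcal Lp$ is a nonnegative measure on all of $\mathbb R^d$. Testing against expanding cutoffs shows that its total mass is $\int p\,\mathcal L^*1=0$. Lemma A.2 then gives $p=0$, a contradiction. ∎

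### B.3 Proof of Theorem 4.3

Mixtures of centered isotropic Gaussians satisfy Assumption 4.1. With $a=|\omega|^2/2$,
$$\mathbb E\,e^{\mathrm i\omega\cdot Z}=\frac1{\mathbb E\tau}\int_0^\infty e^{-at}\,\mathbb P(\tau>t)\,dt=\frac{1-\mathbb E\,e^{-a\tau}}{a\,\mathbb E\tau}.$$
Thus $\frac12\mathbb E\tau\cdot\Delta p=p_\tau-\delta_0$, where $p_\tau$ is the density of $\sqrt\tau\,W$ and $\delta_0$ is the unit mass at $0$. So $p$ is a Green kernel, and convolution with $h$ gives (3).

Suppose that (4) fails at $\mu$. The function $\mathbb EP_\tau h$ is continuous and $h$ is upper semicontinuous. By (3), $\Delta G[h]$ is then bounded below by a positive constant near $\mu$. Hence $G[h](x)-s|x-\mu|^2$ is continuous and subharmonic near $\mu$ for some $s>0$. By the mean value inequality, the averages of $G[h]$ over small spheres around $\mu$ exceed $G[h](\mu)$. So $\mu$ is not a local maximizer.

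The function $h_\theta$ is upper semicontinuous, and for it the right side of (4) is positive. Hence every local maximizer $\mu$ lies in $\mathcal S$, and
$$g(\theta,f(\mu))\ge c\operatorname{vol}\{f\ge f^*-\varepsilon\}\,g(\theta,f^*-\varepsilon)>g(\theta,f^*-2\varepsilon).$$
The last claim follows because $g(\theta,\cdot)$ is nondecreasing. ∎

### B.4 Proof of Theorem 4.4

**Upper bound.** For the Laplace kernel, (4) reads $h(\mu)\ge G[h](\mu)$. Take $h=e^{\theta f}$. The Lipschitz condition gives $\bar h\ge e^{\theta f^*}v_\theta$. By Lemma A.4, every local maximizer satisfies $e^{\theta f(\mu)}\ge e^{\theta f^*}v_\theta/2$.

**A dual certificate.** Fix any law of $Z$ and any $\Gamma\ge e^{\theta\,\mathrm{Gap}(Z,\theta)}$. Let $\mathcal H$ be the set of smooth positive periodic functions $h$ with $h(x)\le e^{\theta\|x-x'\|}h(x')$ for all $x,x'$. It is closed under sums and positive scaling, and its members have the form $e^{\theta f}$ with $f\in\mathcal F$. Therefore
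$$h\in\mathcal H,\ \ \mu\text{ a local maximizer of }G[h]\quad\Longrightarrow\quad\max h\le\Gamma h(\mu).\tag{5}$$

Let $\mathcal C=\{h\in\mathcal H:\max h>m\Gamma h(0)\}$. Suppose $h$ is a sum of at most $m$ members of $\mathcal C$, and let $h_1$ be a summand with the largest value at $0$. Then $\max h\ge\max h_1>m\Gamma h_1(0)\ge\Gamma h(0)$. By (5), the first alternative of Lemma A.1 is impossible. So there is $(A,b)\ne0$ with $A\succeq0$ and
$$\Lambda(h)=\mathbb E\,\mathcal L^*h(Z)\ge0\qquad\text{for all }h\in\mathcal C.\tag{6}$$

**Lower bound.** Let $k$ be a mollification of $e^{-\theta\|x\|}$. Then $k\in\mathcal H$, $k\le1$ and $\bar k=v_\theta$, and $k(0)$ can be made arbitrarily close to $1$. Put $k_y=k(\cdot-y)$ and $C=2m\Gamma/k(0)$. We claim that $2Cv_\theta\ge1$. Letting $k(0)\to1$ then gives $\Gamma\ge1/(4mv_\theta)$, which is the stated bound.

Suppose instead that $2Cv_\theta<1$. Then $F=\{y:Ck_y(0)<1\}$ is nonempty. For $y\in F$ we have $k_y\in\mathcal C$. For $y\in F$ and $h\in\mathcal H$, the function $h+Ch(0)k_y$ has maximum at least $2m\Gamma h(0)$, and its value at $0$ is less than $2h(0)$. So it also lies in $\mathcal C$. With $\lambda=\inf_{y\in F}\Lambda(k_y)$, (6) yields
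$$\lambda\ge0,\qquad\Lambda(h)\ge-C\lambda\,h(0)\quad\text{for all }h\in\mathcal H.\tag{7}$$

It follows that $\Lambda(k_y)\ge\lambda(1-2Ck_y(0))$ for every $y$. On $F$ this holds by the definition of $\lambda$. Off $F$ it follows from (7) and $Ck_y(0)\ge1$. Integrate over $y\in[0,1]^d$. Since $\int k_y\,dy$ is constant and $\Lambda$ annihilates constants,
$$0\ge\lambda(1-2Cv_\theta).$$
Hence $\lambda=0$, and $\Lambda\ge0$ on $\mathcal H$ by (7). For any smooth periodic $\phi$, both $1+s\phi$ and $1-s\phi$ lie in $\mathcal H$ for small $s>0$. So $\Lambda(\phi)=0$.

Because $A\succeq0$ and $(A,b)\ne0$, some index $j$ has $(A_{jj},b_j)\ne(0,0)$. Applying $\Lambda$ to the real and imaginary parts of $e^{2\pi\mathrm inx_j}$ gives
$$(4\pi^2n^2A_{jj}+2\pi\mathrm i\,nb_j)\,\mathbb E\,e^{2\pi\mathrm inZ_j}=0\qquad(n\in\mathbb Z).$$
So $Z_j$ is uniform modulo $1$. The objective $f(x)=\|x_j\|$ then has a constant surrogate, and $\mathrm{Gap}(Z,\theta)\ge1/2$. This gives $\Gamma\ge e^{\theta/2}\ge1/v_\theta$, contradicting $2Cv_\theta<1$.

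**Asymptotics.** For $r\le1/2$, the set $\{\|x\|\le r\}$ has volume $(2r)^d$ in the unit cell. Hence
$$v_\theta=d!\,(2/\theta)^d\;\mathbb P(\xi_1+\dots+\xi_d\le\theta/2).\tag{8}$$
For $\theta\ge4d$, the probability is at least $1/2$ by Markov's inequality. Stirling's formula gives the stated expansion.

**Small $\theta$.** Let $d\ge2$. For $\theta'\ge30d$, (8) gives $v_{\theta'}\le15^{-d}$. Since $15^d>8m^2$, the lower bound yields
$$e^{\theta'\mathrm{Gap}(Z,\theta')}\ge\frac{15^d}{4m}>2m\ge10.\tag{9}$$
Take $\theta'=30d$. By (9) there are $f_0\in\mathcal F$ with maximum $0$ and a local maximizer $\mu$ of $G[e^{\theta'f_0}]$ with $e^{\theta'f_0(\mu)}\le1/2$.

For $\theta<\theta'$, put $s=\theta/\theta'$ and define $f$ by $e^{\theta f}=1-s+se^{\theta'f_0}$. The map $t\mapsto\log(1-s+se^t)$ is $s$-Lipschitz on $t\le0$, so $f\in\mathcal F$. The point $\mu$ is still a local maximizer of the surrogate, and
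$$f^*-f(\mu)\ge-\theta^{-1}\log(1-s/2)\ge\frac1{60d}.\qquad∎$$

### B.5 Proof of Theorem 4.5

Put $\Gamma=e^{\theta\varepsilon}$ and $\delta=2d\varepsilon\le1/60$. Theorem 4.4 forces $\theta\ge30d$, so (9) gives $\Gamma>2m\ge10$. We use (5) and (6) with this $\Gamma$.

**Step 1: product test functions.** For $0<r<1$ let $\zeta(s)=\frac1{2\pi}\arccos(r\cos2\pi s)$. This function is smooth, even, periodic, $1$-Lipschitz and nondecreasing on $[0,\frac12]$. Choose $r$ so close to $1$ that $|\zeta(s)-\|s\||\le\log2/(2\theta)$ for all $s$, and put $k=e^{-\theta\zeta/d}$.

For any set $I$ of coordinates, the function $\prod_{i\in I}k(x_i-y_i)$ lies in $\mathcal H$. It is within a factor $\sqrt2$ of $\exp(-\frac\theta d\sum_{i\in I}\|x_i-y_i\|)$. Its surrogate is $\prod_{i\in I}q_i(\mu_i-y_i)$, where
$$q_i(s)=\mathbb E\,k(s+Z_i).$$
Each $q_i$ is smooth, positive, even and periodic, so $q_i'(0)=q_i'(\frac12)=0$.

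No $q_i$ is constant. Otherwise (5), applied to $k(x_i)$, would give $k(0)/k(\frac12)\le\Gamma$. But $k(0)/k(\frac12)\ge\frac12e^{\theta/(2d)}\ge\frac12\Gamma^2>\Gamma$. We may therefore define $\kappa_i>0$ by $\kappa_i^2=-\min q_i''/q_i$.

**Step 2: differential inequalities.** Let $h_y(x)=\prod_{i=1}^dk(x_i-y_i)$. If $\|y\|\ge\delta$, then $h_y(y)/h_y(0)\ge\frac12\Gamma^2>m\Gamma$. So $\Lambda(h_y)\ge0$ by (6). Dividing by $\prod_iq_i(y_i)$ gives
$$\sum_iA_{ii}\frac{q_i''}{q_i}(y_i)+\sum_{i\ne j}A_{ij}\frac{q_i'}{q_i}(y_i)\frac{q_j'}{q_j}(y_j)+\sum_ib_i\frac{q_i'}{q_i}(y_i)\ge0.\tag{10}$$
If $A=0$, choose $i$ with $b_i\ne0$ and set $y_j=\frac12$ for $j\ne i$. Then (10) makes the periodic function $q_i$ monotone, hence constant. So $A\ne0$.

Averaging (10) over the signs of the coordinates of $y$ removes the last two sums. Now let $y_j$ minimize $q_j''/q_j$ for each $j\ne i$. We obtain
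$$A_{ii}\frac{q_i''}{q_i}(s)\ge\sum_{j\ne i}A_{jj}\kappa_j^2\qquad(\delta\le s\le\tfrac12).$$
Some diagonal entry of $A$ is positive, so this inequality forces all of them to be positive. Relabel the coordinates so that $A_{jj}\kappa_j^2$ is largest for $j=d$. Then for each $i<d$,
$$q_i''\ge-\kappa_i^2q_i\ \text{ everywhere},\qquad q_i''\ge\kappa_i^2q_i\ \text{ on }[\delta,\tfrac12].$$

**Step 3: exponential decay.** Fix $i<d$, drop the index, and let $w=-q'/q$. Then $w'=w^2-q''/q$ and $w(0)=w(\frac12)=0$. The first inequality gives $(\arctan(w/\kappa))'\le\kappa$, so
$$\arctan(w(\delta)/\kappa)\le\kappa\delta.$$

The second gives $w'\le w^2-\kappa^2$ on $[\delta,\frac12]$. The function $w_0(s)=\kappa\tanh(\kappa(\frac12-s))$ satisfies this with equality, so $(w-w_0)'\le(w+w_0)(w-w_0)$. Since $w=w_0$ at $\frac12$, an integrating factor shows that $w\ge w_0$ on $[\delta,\frac12]$.

The function $\arctan\tanh x$ is increasing and concave on $x\ge0$, and it exceeds $0.6$ at $x=1$. Therefore
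$$\kappa\delta\ge\arctan\tanh(3\kappa/8)\ge0.6\min(1,3\kappa/8).$$
As $\delta\le1/60$, this forces $\kappa\ge0.6/\delta\ge36$. On $[\frac18,\frac14]$ we then have $w\ge\kappa\tanh9\ge1/(2\delta)$.

Thus, for $i<d$, the function $q_i$ is nonincreasing on $[\delta,\frac12]$, and
$$q_i(\tfrac14)\le\rho\,q_i(\tfrac18),\qquad\rho:=e^{-1/(16\delta)}\le\tfrac1{25},\qquad\rho^{d-1}\le e^{-1/(64\varepsilon)}.\tag{11}$$

**Step 4: exploration.** Let $i<d$ and $\pi_i=\mathbb P(\|Z_i-\frac12\|\le\frac14)$. On this event, $[\frac14,\frac34]+Z_i$ is, modulo $1$, an arc of length $\frac12$ containing $0$. Since $k$ is even and nonincreasing on $[0,\frac12]$, its integral over such an arc is at least $\bar k/2$. Hence
$$\tfrac12\pi_i\bar k\le\int_{1/4}^{3/4}q_i\le\tfrac12\rho\,q_i(\tfrac18).$$
Also $\bar k=\bar q_i\ge2(\frac18-\delta)\,q_i(\frac18)\ge\frac15q_i(\frac18)$. So $\pi_i\le5\rho\le\sqrt\rho$. Independence and (11) give the probability bound.

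**Step 5: amplification.** Consider
$$h(x)=\prod_{i<d}k(x_i)+\Gamma^2\prod_{i<d}k(x_i-\tfrac12)\ \in\mathcal H.$$
Its surrogate does not depend on $\mu_d$. Let $K=\{\mu:|\mu_i|\le\frac14\text{ for }i<d\}$ and $Q=\prod_{i<d}\max q_i$. Each of these $q_i$ attains its maximum in $[0,\delta]$, so $\max_KG[h]\ge Q$. By (11), $G[h]\le(\rho+\Gamma^2\rho^{d-1})Q$ on $\partial K$.

If $\Gamma^2\rho^{d-1}\le\frac12$, then $G[h]$ has a local maximizer $\mu$ inside $K$. There,
$$h(\mu)\le\sqrt2\,(1+\Gamma^2e^{-\theta/8})\le2\sqrt2,\qquad\text{while}\qquad\max h\ge\Gamma^2/\sqrt2.$$
The ratio $\max h/h(\mu)$ is at least $\Gamma^2/4>\Gamma$, contradicting (5). Hence $\Gamma^3>2\Gamma^2>\rho^{-(d-1)}\ge e^{1/(64\varepsilon)}$, which gives $\theta\ge1/(192\varepsilon^2)$. ∎

### B.6 Proof of Theorem 4.6

Let $G=G[P_\eta h]$ for the kernel $\mathrm{Lap}(\sigma^2)$, and let $\Phi=\log G$. Equivalently, $G=\mathbb E\,P_Th$ with $T=\eta+\sigma^2\xi$. Both $G$ and $\Phi$ are smooth and periodic, and Lemma A.4 gives $v/2\le G\le1$.

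**Step 1: curvature.** For $T\ge\eta$, the function $\mu\mapsto\exp\big(\frac{|\mu|^2}{2\eta}-\frac{|x-\mu|^2}{2T}\big)$ is log-convex. Mixtures of log-convex functions are log-convex, so $\nabla^2\Phi\succeq-I/\eta$. In particular,
$$\frac{\Delta G}G=\Delta\Phi+|\nabla\Phi|^2\ge-\frac d\eta\quad\text{everywhere}.\tag{12}$$

For $t<t^*$, we have $h<v/8$ on the cube of radius $\delta$ around $\mu_t$. So
$$P_\eta h(\mu_t)\le\frac v8+2d\,e^{-\delta^2/(2\eta)}=\frac v4\le\frac{G(\mu_t)}2.$$
By (3),
$$\frac{\Delta G}G(\mu_t)=\frac2{\sigma^2}\Big(1-\frac{P_\eta h(\mu_t)}{G(\mu_t)}\Big)\ge\frac1{\sigma^2}\qquad(t<t^*).\tag{13}$$

**Step 2: estimation error.** Condition on $\mu=\mu_t$. Put $X=\mu+\sqrt T\,W$ and $V=W/\sqrt T$. Let $\tilde{\mathbb E}$ denote expectation with weight $h(X)/G$. Differentiating the Gaussian density gives $\nabla\Phi=\tilde{\mathbb E}V$. By Jensen's inequality,
$$\tilde{\mathbb E}|W|^2\le4\log\tilde{\mathbb E}\,e^{|W|^2/4}\le4\log(2^{d/2}/G)\le4(d+\ell).$$
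Thus $|\nabla\Phi|^2\le\tilde{\mathbb E}|V|^2\le4(d+\ell)/\eta=R^2$.

Let $a=\frac1B\sum_kh(X_k)$ and $Y=\frac1B\sum_kh(X_k)(V_k-\nabla\Phi)$. Then $\mathbb EY=0$. Since $h^2\le h$,
$$\mathbb E|Y|^2\le\frac GB\,\tilde{\mathbb E}|V-\nabla\Phi|^2\le\frac{GR^2}B,\qquad\mathbb P(a<G/2)\le\frac4{BG},$$
where the second bound is Chebyshev's inequality.

If $a\ge G/2$, then $|u_t-\nabla\Phi|\le|Y|/a\le2|Y|/G$, because $\Pi_R$ is nonexpansive and fixes $\nabla\Phi$. In every case $|u_t-\nabla\Phi|\le2R$. Therefore
$$\mathbb E|u_t-\nabla\Phi|^2\le\frac{20R^2}{BG}\le\frac{40R^2}{Bv}\le\frac1{2\sigma^2}.\tag{14}$$

**Step 3: one iteration.** Let $\mathbb E_t$ denote expectation given the history up to $y_t$. Apply (3) to the function $\Phi$ and the kernel $\mathrm{Lap}(\eta)$. This gives the exact identity
$$\mathbb E_t\Phi(\mu_t)-\Phi(y_t)=\frac\eta2\,\mathbb E_t\Delta\Phi(\mu_t).$$
The Hessian bound of Step 1 gives
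$$\Phi(y_{t+1})-\Phi(\mu_t)\ge\eta\,u_t\cdot\nabla\Phi(\mu_t)-\frac\eta2|u_t|^2=\frac\eta2\big(|\nabla\Phi(\mu_t)|^2-|u_t-\nabla\Phi(\mu_t)|^2\big).$$
Adding the two and using (14),
$$\mathbb E_t\Phi(y_{t+1})-\Phi(y_t)\ge\frac\eta2\,\mathbb E_t\Big[\frac{\Delta G}G(\mu_t)-\frac1{2\sigma^2}\Big].\tag{15}$$

**Step 4: stopping.** The event $\{t\le t^*\}$ is determined by the history up to $y_t$. Multiply (15) by its indicator, take expectations, and sum over $t<n$. The left side telescopes and is at most $\log(2/v)$. On the right, use (13) for $t<t^*$ and (12) for the possible single term $t=t^*$. This yields
$$\frac\eta{4\sigma^2}\,\mathbb E\min(t^*,n)\le\log\frac2v+\frac d2+\frac\eta{4\sigma^2}\le d+\ell.$$
Let $n\to\infty$. ∎

### B.7 Proof of Corollary 4.7

**(a)** The update (2) is unchanged when $h$ is rescaled. So we may analyze $h=e^{\theta(f-f^*)}$, with $v=v_\theta$ and $\delta=\varepsilon/2$.

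Integrating over $\{\|x\|\le\varepsilon/4\}$ gives $v_\theta\ge(\varepsilon/2)^de^{-\theta\varepsilon/4}$. By the choice of $\theta$, $\log(8/v_\theta)\le\theta\varepsilon/2$. Thus $h(x)\ge v/8$ implies $f(x)\ge f^*-\varepsilon/2$, and so $f(\mu_{t^*})\ge f^*-\varepsilon$.

Moreover $\ell=O(d\log(1/\varepsilon))$, which gives the bound on $N$. Since $\theta\ge4d$, (8) gives $1/v_\theta\le2(e\theta/2d)^d$, which gives the bound on $B$.

**(b)** Take $h=\mathbf 1\{f\ge f^*-\varepsilon d/(d+1)\}$ and $\delta=\varepsilon/(d+1)$. Then $\bar h\ge(2\varepsilon d/(d+1))^d\ge v:=(2\varepsilon)^d/e$, and $f(\mu_{t^*})\ge f^*-\varepsilon$. Here $N=\mathrm{poly}(d/\varepsilon)$, and the expected number of evaluations is $O(N^2/v)$.

For the lower bound, let $\varepsilon<\varepsilon'<\frac12$ and $f_y(x)=-\min(\|x-y\|,\varepsilon')$, with $y$ uniform on $[0,1]^d$. All these functions lie in $\mathcal F$ and have maximum $0$. Fix the random seed of an algorithm that makes $n$ evaluations, and run it with every answer equal to $-\varepsilon'$. It can succeed on $f_y$ only if one of the queries or the output of this run is within $\varepsilon'$ of $y$. That event has probability at most $(n+1)(2\varepsilon')^d$. Average over the seed and let $\varepsilon'\downarrow\varepsilon$. ∎
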